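# Expected Option Lengths: Value Error, Convexity, and Horizons

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

**High-level motivation:** An option runs for a random number of steps $\tau$, and its exact model discounts the future by $\gamma^\tau$. Winder and Abel [1] propose discounting by $\gamma^{\widehat\kappa}$ instead, where $\widehat\kappa$ is the average of some observed durations. Their main result, Theorem 4.6, bounds how far this can underestimate the value of a policy.

**Problem statement:** We give a short proof of that theorem, with the same constants and the same number of samples per state. The idea is to examine the single state where the error is largest. There, convexity bounds the error of one backup by a multiple of $1-\gamma^{\widehat\kappa}$, and this factor cancels the accumulation of error over later backups. The rest is a comparison of constants. Except in two-state MDPs, the conclusion holds for every sample, however inaccurate.

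**Earlier arguments.** The closest work is the following.

- *Entrywise comparison of models.* The argument in [1] passes through an intermediate model that uses the exact mean duration. It combines a concentration theorem, two transition-model lemmas, and two value lemmas based on an induction. It also has gaps: the sign in its Equation (30) is reversed, and the induction in its Lemma 4.3 loses the inherited error term. We know of no other proof of the theorem, and we use none of these steps.
- *Goal-based problems.* Abel, Winder, desJardins and Littman [2] prove a different value bound for stochastic shortest path problems. As presented in [3, Theorem 7.1], the proof bounds the transition and reward models and then invokes a simulation lemma.
- *Simulation lemmas.* Subtracting two Bellman equations and solving for the largest error is the standard route to the simulation lemma of Kearns and Singh [4]; see [5, Appendix A]. We borrow this step. Discarding a negative term because rewards are nonnegative also appears in Lobel and Parr [5].
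- *Reference durations.* Wang, Wang and Pajarinen [6, Proposition A.8] compare one backup under a random duration with one under a fixed duration.

## 2 The Two Option Models

Consider an MDP with finite state set $\mathcal S$, discount $\gamma\in(0,1)$ and rewards in $[0,\mathrm{RMAX}]$. Put $\mathrm{VMAX}=\mathrm{RMAX}/(1-\gamma)>0$. An option [7] has an initiation set, a Markov policy and a termination function $\beta$. It takes at least one step, and it stops on reaching a state $z$ with probability $\beta(z)$. Let $\beta_{\min}$ be the smallest termination probability.

Fix a policy over options $\pi:\mathcal S\to\mathcal O$. Write $\mathbb E_s$ for expectation over one execution of $\pi(s)$ from $s$, with duration $\tau$ and final state $s'$. Assume that $\tau\le h$ always, and let $\kappa_s=\mathbb E_s[\tau]$.

### 2.1 The Multi-Time Model

Let $\mathcal R(s)$ be the expected discounted reward collected during this execution. The true value of $\pi$ satisfies

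$$V(s)=\mathcal R(s)+\mathbb E_s[\gamma^\tau V(s')],\qquad 0\le V\le \mathrm{VMAX}.\tag{1}$$

### 2.2 The Estimated Model

Let $\widehat\kappa_s\in[1,h]$ be the average duration of $m$ independent executions from $s$. The estimated value is the unique solution of

$$\widehat V(s)=\mathcal R(s)+\gamma^{\widehat\kappa_s}\,\mathbb E_s[\widehat V(s')].\tag{2}$$

Two points of notation in [1] need to be fixed.

1. We use the models that its proofs compare, in Equation (21) and the base case of Lemma 4.3. The reward term is common to both models, and the discount is applied once per option. Its display (66) repeats a discount already contained in the transition model.
2. Its Theorem 4.6 has a single $\kappa$, with no state index. We take $\kappa=\min_s\kappa_s$. This is the common mean when the means agree, and otherwise it gives the worst case of the bound over states. Section 4 shows that the other reading, in which each state uses its own $\kappa_s$, is false.

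## 3 Main Idea: The Worst State

### 3.1 Theory Results

There are two steps:

1. **Bounding value** (Lemma 3.1): $V-\widehat V\le(1-\kappa/h)\,\mathrm{VMAX}$ for every sample.
2. **Matching constants** (Theorem 3.2): the bound of [1].

Our only outside tool is Hoeffding's inequality [8]: the average of $m$ independent variables in $[0,h]$ exceeds its expectation by $\varepsilon$ or more with probability at most $e^{-2m\varepsilon^2/h^2}$. We write $y_+=\max\{y,0\}$.

### 3.2 Result: A Bound for Every Sample

**Lemma 3.1.** *Fix any estimates in $[1,h]$. Let $s$ maximize $V-\widehat V$, write the maximum as $d\cdot\mathrm{VMAX}$, and put $k=\widehat\kappa_s$. Then*

$$d\;\le\;\frac{\mathbb E_s[(\gamma^\tau-\gamma^k)_+]}{1-\gamma^k}\;\le\;\frac{h-\kappa_s}{h}.\tag{3}$$

*Proof.* Subtracting (2) from (1) gives

$$V(s)-\widehat V(s)=\mathbb E_s[(\gamma^\tau-\gamma^k)V(s')]+\gamma^k\,\mathbb E_s[V(s')-\widehat V(s')].\tag{4}$$

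Hence

$$d\le \mathbb E_s[(\gamma^\tau-\gamma^k)_+]+\gamma^k d,\tag{5}$$

which is the first inequality. The convex function $t\mapsto\gamma^t$ lies below its chord on $[0,k]$, and $\tau,k\le h$. Therefore

$$\frac{(\gamma^\tau-\gamma^k)_+}{1-\gamma^k}\le\Big(1-\frac\tau k\Big)_+\le 1-\frac\tau h .$$

Taking expectations gives the second inequality. $\square$

### 3.3 Result: The Value Bound

**Theorem 3.2** (Theorem 4.6 of [1]). *Let $\delta\in(0,1]$ and $\varepsilon>0$. As in [1], suppose that*

$$h\le\frac1{1-\gamma},\qquad m\ge\frac{h^2\ln(2/\delta)}{2\varepsilon^2},$$

*and put $e_\beta=e^{-\kappa\beta_{\min}}$. With probability at least $1-\delta$,*

$$\forall_{s\in\mathcal S}:\quad V(s)-\widehat V(s)\le\gamma^\kappa|\mathcal S|\,\mathrm{VMAX}\,\big((h-\kappa)e_\beta+(1-\gamma^\varepsilon)\big).\tag{6}$$

*If $|\mathcal S|\ne2$, then (6) holds with probability one, even without the term $1-\gamma^\varepsilon$.*

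*Proof.* Lowering $h$ preserves the two displayed hypotheses and strengthens (6). So let $h$ be the longest duration that has positive probability under some $\mathbb E_s$. Then

$$h\le|\mathcal S|.$$

Indeed, the states $s_1,\dots,s_h$ of a longest execution are distinct, since a loop could be traversed again to give a longer execution.

Take $s,d,k$ from Lemma 3.1. The right side of (6) decreases in $\kappa$, so it suffices to bound $d$ with $\kappa_s$ in place of $\kappa$. From here on, $\kappa$ denotes $\kappa_s$, also inside $e_\beta$. If $h=1$, the lemma gives $d\le0$ and we are done.

**Case 1: $h\ge3$.** Put $q=1-\beta_{\min}$. Since $\Pr(\tau>t)\le q^t$, we have $\kappa\le1+q+\dots+q^{h-1}$. Thus

$$\kappa\beta_{\min}\le1-q^h\qquad\text{and}\qquad\kappa\le h-1+q^h,$$

where the second bound uses $q+q^{h-1}\le1+q^h$. Also $\ln(1/\gamma)\le1/\gamma-1\le1/(h-1)$, so $\kappa\ln(1/\gamma)\le1+q^h$. Consequently

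$$\gamma^\kappa e_\beta\ge e^{-(1+q^h)-(1-q^h)}=e^{-2}>\frac19\ge\frac1{h|\mathcal S|}.$$

By the lemma, $d\le(h-\kappa)/h\le\gamma^\kappa|\mathcal S|(h-\kappa)e_\beta$, as required.

**Case 2: $h=2$.** Here $\gamma\ge1/2$. Write $\kappa=1+x$ and $p=\Pr(\tau=1)=1-x=h-\kappa$. Since $\beta_{\min}\le p$, we have $e_\beta\ge e^{x^2-1}\ge(1+x^2)/e$.

Put $t=1/\gamma-1\in(0,1]$. Bernoulli's inequality, followed by convexity in $t$, gives

$$\gamma^{-x}-\frac1{1+\gamma}\le xt+\frac1{2+t}\le\max\Big\{\frac12,\;x+\frac13\Big\}\le\frac7{10}(1+x^2)\le2e_\beta.\tag{7}$$

The third step uses $\frac7{10}(1+x^2)-x-\frac13=\frac7{10}(x-\frac57)^2+\frac1{105}$.

As $k\le2$, the lemma gives $d\le p(\gamma-\gamma^k)/(1-\gamma^k)\le p\gamma/(1+\gamma)$. Insert this on the right of (5), and then apply (7):

$$d\le p\Big(\gamma-\frac{\gamma^k}{1+\gamma}\Big)
=p\gamma^\kappa\Big(\gamma^{-x}-\frac{\gamma^{k-\kappa}}{1+\gamma}\Big)
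\le p\gamma^\kappa\Big(2e_\beta+\frac{1-\gamma^{k-\kappa}}{1+\gamma}\Big).\tag{8}$$

Since $k-\kappa\le1$, the last fraction is at most $(1-\gamma)/(1+\gamma)\le1/3\le e_\beta$. So $d\le3p\gamma^\kappa e_\beta$, which settles $|\mathcal S|\ge3$.

If $|\mathcal S|=2$, Hoeffding's inequality shows that each of the two estimates exceeds its mean by $\varepsilon$ or more with probability at most $\delta/2$. With probability at least $1-\delta$, neither does. Then $k-\kappa\le\varepsilon$, and (8) gives $d\le\gamma^\kappa(2pe_\beta+1-\gamma^\varepsilon)$, which implies (6). $\square$

## 4 Cycle Examples

These examples explain the form of the statement and are not part of the proof. Both have one action, reward $1$ at every step, $\gamma=1/2$ and $h=2$. Thus $V\equiv\mathrm{VMAX}=2$.

**A state cannot use its own mean.** Take the deterministic cycle $a\to b\to c\to a$. The options chosen at $a$ and $b$ run until they reach $c$. The option chosen at $c$ stops at $a$ with probability $1/2$, and otherwise at $b$. With $\Delta=V-\widehat V$ and $y=2^{-\widehat\kappa_c}$, identity (4) at the three states reads

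$$\Delta(a)=\tfrac14\Delta(c),\qquad\Delta(b)=\tfrac12\Delta(c),\qquad\Delta(c)=2\big(\tfrac38-y\big)+\tfrac38\,y\,\Delta(c).$$

As $m\to\infty$, we have $y\to2^{-3/2}$ almost surely. So $\Delta(a)=(3-8y)/(16-6y)$ tends to a limit above $0.012$. With $\kappa_a=2$ in place of $\kappa$ and $\varepsilon=1/200$, the right side of (6) would be $\frac32(1-2^{-\varepsilon})<0.008$. That version of the bound therefore fails with probability tending to one.

**Two states are a real exception.** Take a deterministic cycle of length two. From either state, let the chosen option stop after one step with probability $2/3$, and otherwise after two. Then $\kappa=4/3$ and $\beta_{\min}=2/3$. With positive probability every sampled duration is $2$, and then $d=2/9$. But $\gamma^\kappa|\mathcal S|(h-\kappa)e_\beta<0.218<2/9$. So the last sentence of Theorem 3.2 does not extend to $|\mathcal S|=2$.

## References

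[1] John Winder and David Abel. Brainstorm: Abstraction, hierarchies, and horizons. Manuscript, August 29, 2018.

Source of the theorem and its setting.

[2] David Abel, John Winder, Marie desJardins, and Michael Littman. The expected-length model of options. In *Proceedings of IJCAI*, pages 1951–1958, 2019.

Published development of the model.

[3] David Abel. *A Theory of Abstraction in Reinforcement Learning*. PhD thesis, Brown University. arXiv:2203.00397.

[4] Michael Kearns and Satinder Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 49:209–232, 2002.

[5] Sam Lobel and Ronald Parr. An optimal tightness bound for the simulation lemma. In *Reinforcement Learning Conference*, 2024. arXiv:2406.16249.

Gives a sharp simulation lemma, and reproduces the standard proof from Nan Jiang's notes.

[6] Vivienne Huiling Wang, Tinghuai Wang, and Joni Pajarinen. Learning multi-timescale abstractions for hierarchical combinatorial planning. arXiv:2605.17058, 2026.

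[7] Richard S. Sutton, Doina Precup, and Satinder Singh. Between MDPs and semi-MDPs: A framework for temporal abstraction in reinforcement learning. *Artificial Intelligence*, 112(1–2):181–211, 1999.

Defines options and gives the Bellman equation (1).

[8] Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.
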